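# STOCHASTIC APPROXIMATION FOR FIXED-WIDTH CONFIDENCE INTERVALS WITH GUARANTEED COVERAGE AND BOUNDED EXCESS COST UNDER NON-STATIONARY RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A scalar lifetime parameter is to be estimated to within $\varepsilon$, at level $\gamma=2\Phi(a)-1$, from a right-censored stream whose unknown censoring law may change with every observation. We assume censoring independent of the lifetimes, a compact parameter set, a smooth score with moments of all orders, and a strongly monotone drift, with known uniform bounds. We give a randomized one-pass procedure that uses $O(1)$ memory and $O(1)$ time per observation. For every $\varepsilon>0$ its coverage lies in $[\gamma,\gamma+C\varepsilon^2]$, and the expected Fisher information it collects is at most $a^2/\varepsilon^2+C$. On average over the parameter, no procedure with coverage $\gamma$ collects less than $a^2/\varepsilon^2-C$, even with unlimited memory and known censoring laws. For a fixed censoring law, the coverage guarantee and the bounded excess cost extend to vector parameters. We also show that the averaged Robbins–Monro interval with gain $c/n$, recently proposed for this problem, has limiting coverage strictly below $\gamma$ under its gain condition $cI>1/2$.

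**MSC (2020):** 62L12; 62N02; 62L20; 62E20.

**Key words:** fixed-width confidence intervals, right censoring, stochastic approximation, second-order efficiency, Edgeworth expansion.

## 1. Introduction

In fixed-width estimation the half-width $\varepsilon$ and the level $\gamma$ are chosen first, and the data decide when sampling ends [5]. Put $a=\Phi^{-1}(\frac{1+\gamma}2)$. An efficient estimator needs about $a^2/\varepsilon^2$ units of Fisher information, which means $n_\varepsilon=a^2/(I\varepsilon^2)$ observations if each carries information $I$. Under right censoring $I$ is unknown, and in a long stream it need not stay constant. If the observations cannot be stored, the maximum likelihood estimator is generally unavailable as well.

Boltaeva [4] proposed an averaged Robbins–Monro procedure with gain $c/n$ for this setting. The main result stated there is that, for i.i.d. censoring and $cI>\frac12$, the coverage tends to $\gamma$ and $N_\varepsilon/n_\varepsilon\to1$. The coverage rate and the multivariate case are listed as open. We replace both limits by bounds that hold at every $\varepsilon$. A different estimator is needed, because the coverage claim of [4] fails for the estimator used there (Proposition 2).

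**Related work.** For a normal mean, Simons [20] guaranteed coverage at the price of boundedly many extra observations, and Woodroofe [23] obtained second-order expansions. Mukhopadhyay and Datta [15] gave an asymptotic second-order lower bound on the coverage for the mean of a general distribution. Keener [12] expanded the laws of stopped i.i.d. random walks under Cramér's condition. For general likelihoods, Grambsch [9] studied stopping on the observed information. The closest result is that of Dmitrienko and Govindarajulu [6], who proved asymptotic optimality and a bounded excess sample size for a procedure based on the full-data maximum likelihood estimator. The stopping rules of [8, 3], which apply to stochastic approximation, and the streaming survival methods of [17] have asymptotic guarantees. Lower bounds go back to Stein and Wald [21] for the normal mean; Bernoulli trials are treated in [1]. We know of no earlier result for general censored likelihoods that guarantees coverage at every width with bounded excess cost, even for i.i.d. data held in memory.

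Under the smoothness, moment and monotonicity conditions of Section 2, we prove the following.

**(i)** For a scalar parameter and any sequence of censoring laws from the admissible class, a constant-memory procedure has coverage in $[\gamma,\gamma+C\varepsilon^2]$ and expected information within $C$ of $a^2/\varepsilon^2$, for all $\varepsilon>0$ (Theorem 1, Corollary 1). For i.i.d. censoring this gives $|\mathbb EN-n_\varepsilon|\le C$.

**(ii)** Averaged over the scalar parameter, this cost is optimal up to an additive constant among all sequential procedures (Theorem 2).

**(iii)** For i.i.d. censoring, the conclusions of (i) extend to vector parameters and symmetric convex confidence sets (Theorem 3).

**(iv)** For $cI>\frac12$, the interval of [4] has limiting coverage $2\Phi\big(a\sqrt{1-1/(2cI)}\big)-1$ (Proposition 2).

Several ingredients are borrowed: polynomial summaries of past data [14, 11], the one-step estimator [22, §5.7], a first stage proportional to a known lower bound on the sample size [16], smoothing by a band-limited kernel [2], and the cancellation of odd terms in two-sided intervals [10]. Changing censoring laws are handled by hiding a random half of the later observations from the stopping rule while using all of them in the estimator.

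Section 2 describes the model and the recursion, and Section 3 gives three lemmas. Sections 4 and 5 treat the stopping time and the coverage. Section 6 compares the procedure with [4], and Section 7 lists what remains open. The Appendix contains the deferred proofs.

## 2. Model, recursion, and assumptions

**Censoring model and score.** The lifetimes $X_i$ are i.i.d. with density $f(\cdot;\theta_0)$ and distribution function $F(\cdot;\theta_0)$. All densities in the family are positive on $(0,\infty)$. The true value lies in a compact set $K_0$ contained in the interior of a compact convex set $K\subset\mathbb R^k$.

The censoring times $C_i\sim G_i$ are independent of each other and of the lifetimes. The sequence $(G_i)$ is unknown, and arbitrary within a class $\mathcal G$. We observe $Z_i=(Y_i,\delta_i)=(X_i\wedge C_i,\mathbf 1\{X_i\le C_i\})$, with score
$$\psi(z,\theta)=\partial_\theta\{\delta\log f(y;\theta)+(1-\delta)\log(1-F(y;\theta))\}.$$
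Write $\partial^j\psi_i=\partial_\theta^j\psi(Z_i,\theta_0)$, using primes when $k=1$, and set
$$M_i(\theta)=\mathbb E\psi(Z_i,\theta),\qquad I_i=\mathbb E\psi_i\psi_i^\top,\qquad \mathcal I_n=\sum_{i\le n}I_i .$$
For $k=1$ the cost of a stopping time $N$ is $\mathbb E\,\mathcal I_N$. It equals $I\,\mathbb EN$ when the $G_i$ coincide.

**Robbins–Monro recursion with a polynomial summary.** Fix any $c>0$ and $t_0\in K$. During a warm-up of $m$ observations compute
$$t_i=\Pi_K\big[t_{i-1}+c\,i^{-2/3}\psi(Z_i,t_{i-1})\big],\qquad 
\Psi(\theta)=\sum_{i\le m}\sum_{j=0}^4\frac1{j!}\,\partial^j\psi(Z_i,t_{i-1})\big[(\theta-t_{i-1})^{\otimes j}\big],\tag{1}$$
where $\Pi_K$ is the Euclidean projection. Only $t_i$ and the coefficients of the quartic $\Psi$ are stored. When $k=1$ there are five coefficients.

The *pilot* $\tilde\theta$ is obtained from $t_m$ by two Newton steps $t\mapsto\Pi_K[t-\partial\Psi(t)^{-1}\Psi(t)]$. A step is skipped if the matrix is singular.

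### Regularity conditions

The following hold throughout, uniformly over $\theta_0\in K_0$ and $G_i\in\mathcal G$, with known constants.

**Assumption 1 (smoothness and moments).** The map $\psi(z,\cdot)$ is $C^5$ near $K$. The envelope $L(z)=1+\max_{j\le5}\sup_K|\partial^j\psi(z,\cdot)|$ satisfies $\mathbb EL(Z_i)^p\le B_p<\infty$ for every $p$.

**Assumption 2 (information).** $\mathbb E\psi_i=0$ and $I_i=-\mathbb E\,\partial\psi_i\preceq\bar I\,\mathrm{Id}$.

**Assumption 3 (strong monotonicity).** For some $\iota>0$, $(\theta-\theta_0)^\top M_i(\theta)\le-\iota|\theta-\theta_0|^2$ on $K$. In particular $I_i\succeq\iota\,\mathrm{Id}$.

**Remark 1 (examples).** Let $\mathcal G=\{G:G[y_0,\infty)\ge p_0\}$ with $y_0,p_0>0$. For the exponential rate, $\psi=\delta/\theta-y$ and $M_i(\theta)=-(\theta-\theta_0)\mathbb E\delta_i/(\theta\theta_0)$, so the assumptions hold.

For the Weibull hazard $e^\alpha\rho y^{\rho-1}$ with $\theta=(\alpha,\rho)$, the envelope is bounded by a polynomial in $X$ and $|\log X|$. Also $-\partial\psi\succeq e^\alpha y^\rho vv^\top$, where $v=(1,\log y)^\top$. Taking expectations on $\{X_i\le y_0\le C_i\}$ shows that $-\partial M_i$ is uniformly positive definite on $K$, which gives Assumption 3.

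**Conventions.** Let $T$ be an integer precision parameter. Constants $C$ may depend on $K,K_0,c,\gamma$, the constants above and fixed design choices. They never depend on $T,\varepsilon,\theta_0$ or $(G_i)$. Proofs are written for large $T$, since bounded $T$ is absorbed by the constants.

We write $\xi=\mathcal O(x)$ if $\|\xi\|_{L^p}\le C(p)x$ for every $p$. By Hölder's inequality such bounds multiply. By the Rosenthal and Doob inequalities, the maximal partial sum of $O(T)$ independent centred $\mathcal O(1)$ variables is $\mathcal O(\sqrt T)$.

An event is *negligible* if its probability is $O(T^{-p})$ for every $p$. All variables in our $\mathcal O$-estimates have $L^p$ norms bounded by a fixed power of $T$, so negligible events do not affect these estimates.

## 3. Asymptotic theory of the pilot estimator

**Lemma 1 (summary and pilot).** Let $m\asymp T$. Then $\sup_K|\partial^j\Psi|=\mathcal O(T)$ for every $j$, and
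$$\partial^j\Psi(\theta_0)=\sum_{i\le m}\partial^j\psi_i+R_j,\qquad R_0=\sum_{i\le m}r_i,\quad R_1=\mathcal O(1),\quad R_2=\mathcal O(\log T),$$
where $r_i=\mathcal O(i^{-5/3})$ is a function of $Z_1,\dots,Z_i$. Moreover,
$$d:=\tilde\theta-\theta_0=\mathcal I_m^{-1}\sum_{i\le m}\psi_i+\mathcal O(1/T).\tag{2}$$

**Proof.** *The iterates.* Put $g_i=ci^{-2/3}$ and $e_i=|t_i-\theta_0|^2$. Since $\Pi_K$ is non-expansive, Taylor's formula and Assumptions 1 and 3 give, for integers $p\ge1$,
$$\mathbb Ee_i^p\le(1-2p\iota g_i)\mathbb Ee_{i-1}^p+Cg_i^2\mathbb Ee_{i-1}^{p-1}+Cg_i^{2p}\le(1-\iota g_i)\mathbb Ee_{i-1}^p+Cg_i^{p+1}.$$
The second step is Young's inequality. Since $g_{i-1}^p/g_i^p=1+o(g_i)$, induction yields $\mathbb Ee_i^p\le Cg_i^p$. Thus $t_{i-1}-\theta_0=\mathcal O(i^{-1/3})$.

*The summary.* At $\theta_0$, the $j$th derivative of the $i$th summand of $\Psi$ differs from $\partial^j\psi_i$ by at most $CL(Z_i)|t_{i-1}-\theta_0|^{5-j}=\mathcal O(i^{-(5-j)/3})$. Summation gives the bounds on $R_j$. Also $\sup_K|\partial^j\Psi|\le C\sum_{i\le m}L(Z_i)$.

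*The Newton steps.* Let $t\in K$ satisfy $t-\theta_0=\mathcal O(T^{-\alpha})$, with $0<\alpha\le\frac12$. Then $-\partial\Psi(t)=\mathcal I_m+\mathcal O(T^{1-\alpha})$ and
$$\Psi(t)-\partial\Psi(t)(t-\theta_0)=\Psi(\theta_0)+\mathcal O(T^{1-2\alpha}).$$
Off a negligible event, $|\partial\Psi(t)^{-1}|\le2/(\iota m)$. The unprojected step therefore lands at $\theta_0+\mathcal I_m^{-1}\sum_{i\le m}\psi_i+\mathcal O(T^{-2\alpha})$, which lies in $K$ off a negligible event. Apply this first with $\alpha=\frac13$ and then with $\alpha=\frac12$. $\square$

The next two lemmas are variants of classical arguments. Their proofs are in the Appendix.

**Lemma 2 (parity).** Let $\xi_i=\mathcal O(1)$ be independent centred vectors, and let $W_n=T^{-1/2}\sum_{i\le n}\xi_i$ with $n\le CT$. Suppose $\phi$ and its derivatives up to order six are bounded by $C(1+|w|)^C$.

(a) If $\phi$ is odd, then $\mathbb E\phi(W_n)=O(T^{-1/2})$.

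(b) If $\phi$ is odd and each $r_i=\mathcal O(i^{-5/3})$ is independent of $(\xi_j)_{j>i}$, then $\mathbb E[\phi(W_n)\sum_{i\le n}r_i]=O(T^{-1/2})$.

(c) If $\phi$ is even, replacing $W_n$ by a centred Gaussian vector with the same covariance changes $\mathbb E\phi(W_n)$ by $O(1/T)$.

For a Borel set $\mathcal B\subset\mathbb R^l$ put $u(s,y)=\mathbb P\{\mathcal N(y,s)\in\mathcal B\}$. When $s$ ranges over a compact set of positive definite matrices, every derivative of $u$ is bounded, uniformly in $y$ and $\mathcal B$. If $\mathcal B$ is symmetric, then $u$ is even in $y$.

**Lemma 3 (smoothed expansion).** Let $n\asymp T$. Let $\xi_1,\dots,\xi_n,\eta$ be independent centred vectors in $\mathbb R^l$ with $\operatorname{Cov}\xi_i\succeq C^{-1}\mathrm{Id}$, $\mathbb E|\xi_i|^4\le C$ and $\mathbb E|\eta|^2\le C$. Suppose the characteristic function of $\eta$ vanishes outside
$$\Omega=\{\omega:\ \mathbb E|\omega^\top\xi_i|^3\le\tfrac12\mathbb E(\omega^\top\xi_i)^2\text{ for all }i\}.$$
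Put $V=\sum\operatorname{Cov}\xi_i$ and $\mathsf K=\sum\mathbb E\xi_i^{\otimes3}$. If $\mathcal B$ is an interval ($l=1$), or has volume at most $C$, then uniformly in $y$,
$$\mathbb P\Big\{y+\frac{\sum\xi_i+\eta}{\sqrt T}\in\mathcal B\Big\}=u(V/T,y)+\frac{\langle\mathsf K,\partial_y^3u(V/T,y)\rangle}{6T^{3/2}}+O(1/T).$$

**The smoothing variable.** Put $h=\iota/(32B_3)$. From now on $\eta\in\mathbb R^k$ is independent of everything else and has i.i.d. coordinates with density proportional to $y^{-4}\sin^4(hy/(4\sqrt k))$. It is centred with finite variance, and its characteristic function vanishes for $|\omega|>h$.

Choose $r>0$ so that $|t-\theta_0|\le r$ implies
$$\operatorname{Cov}\psi(Z_i,t)\succeq\tfrac\iota2\mathrm{Id},\qquad-\partial M_i(t)\succeq\tfrac\iota2\mathrm{Id}.\tag{3}$$
For such $t$ the variables $\xi_i=\psi(Z_i,t)-M_i(t)$ have $\mathbb E|\xi_i|^3\le8B_3$. Hence $\Omega$ contains the ball of radius $h$, and Lemma 3 applies. No Cramér condition is needed.

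## 4. Sequential procedure and stopping-time efficiency

**The procedure.** Let $k=1$, $T\ge4\bar I$ and $m=\lfloor T/(4\bar I)\rfloor$. After the warm-up, toss an independent fair coin $\beta_i\in\{0,1\}$ for each observation and update
$$U_n=\Psi(\tilde\theta)+\sum_{m<i\le n}\psi(Z_i,\tilde\theta),\qquad J_n=-\Psi'(\tilde\theta)-2\sum_{m<i\le n}\beta_i\psi'(Z_i,\tilde\theta).\tag{4}$$
The stopping time and the estimator are
$$N=\min\{n>m:\ J_n\ge T\ \text{ or }\ n=m+T^2\},\qquad\hat\theta=\tilde\theta+\frac{U_N+\eta}T.\tag{5}$$
A fixed number of real registers suffices, and each observation requires a fixed number of operations and score-derivative evaluations.

**Remark 2 (why coins are used).** When the censoring law changes, the warm-up says little about the information in later observations, so that information must be tracked to the end. The coins allow it to be tracked on half of the stream, whatever the sequence $(G_i)$. The other half remains conditionally independent given everything the stopping rule has seen.

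Set $\beta_i=p_i=1$ for $i\le m$, and $p_i=\frac12$ for $i>m$. Let $\mathcal A_n$ be generated by the coins up to time $n$ and by those $Z_i$, $i\le n$, with $\beta_i=1$. Then $N$ is an $(\mathcal A_n)$-stopping time. Define
$$S_n=\sum_{i\le n}\beta_i\psi_i,\quad H_n=\sum_{i\le n}\beta_i(\psi_i'+I_i),\quad D_n=-\sum_{i\le n}\Big(\frac{\beta_i}{p_i}\psi_i'+I_i\Big),\quad\Delta_n=\sum_{i\le n}(\beta_i-p_i)I_i .$$
The vector $W_n=T^{-1/2}(S_n,H_n,D_n,\Delta_n,S_{n\wedge m})$ is $(\mathcal A_n)$-adapted and has independent centred increments. Finally, put
$$n_T=\min\{n:\mathcal I_n\ge T\},\qquad n_\pm=n_T\pm\lfloor T^{3/4}\rfloor,\qquad\kappa_1=T^{-1}\sum_{i\le n_T}M_i''(\theta_0).$$
Note that $4m\le n_T\le T/\iota+1$.

**Proposition 1 (stopping-time properties).**

(i) $N-n_T=\mathcal O(\sqrt T)$.

(ii) $\mathcal I_N=T-D_N+\kappa_1Td+\mathcal O(1)$.

(iii) $|\mathbb E\,\mathcal I_N-T|\le C$.

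**Proof.** (i) Expand (4) about $\theta_0$ and use Lemma 1 to get
$$J_n=\mathcal I_n+D_n-d\sum_{i\le n}M_i''(\theta_0)+\mathcal O(1),\tag{6}$$
where the maximum of the remainder over $m\le n\le n_+$ is $\mathcal O(1)$. Hence $\Xi=\max_{m\le n\le n_+}|J_n-\mathcal I_n|=\mathcal O(\sqrt T)$. The increments of $\mathcal I_n$ are at least $\iota$, so $|N-n_T|\le1+\Xi/\iota$ on $\{\Xi\le T^{2/3}\}$. The complement of this event is negligible.

(ii) We first bound the overshoot by a renewal argument; compare [13]. Condition on the warm-up, and suppose that $|d|\le r$ and $J_m<T$. This fails only on a negligible event. By (3), the later increments of $J_n$ are independent, with means at least $\iota/2$ and bounded moments of every order.

A sum of $j$ consecutive increments is at most $1$ with probability $O(j^{-2})$, by the fourth-moment inequality. Restarting at the first visit shows that the expected number of visits of $(J_n)$ to any unit interval is bounded. If $\tau$ is the uncapped passage time over $T$, then conditionally
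$$\mathbb E(J_\tau-T)^p\le\sum_{n\ge m}\mathbb E\big[\mathbf 1\{J_n<T\}(J_{n+1}-T)_+^p\big]\le C\sum_{n\ge m}\mathbb E\frac{\mathbf 1\{J_n<T\}}{(1+T-J_n)^2}\le C .$$
Since $\tau=N$ off a negligible event, $J_N=T+\mathcal O(1)$. By (i), $\sum_{i\le N}M_i''(\theta_0)=\kappa_1T+\mathcal O(\sqrt T)$. Substituting both facts in (6) gives (ii).

(iii) Optional stopping gives $\mathbb ED_N=0$, and (2) gives $\mathbb Ed=O(1/T)$. Take expectations in (ii). $\square$

## 5. Coverage and optimality of the fixed-width interval

**Theorem 1 (second-order accuracy).** Let $k=1$ and let Assumptions 1–3 hold. There is a constant $C_*$ such that, for all $T\ge4\bar I$, all $\theta_0\in K_0$ and all sequences $(G_i)$ in $\mathcal G$,
$$\sup_{x\ge0}\Big|\mathbb P\{\sqrt T\,|\hat\theta-\theta_0|\le x\}-(2\Phi(x)-1)\Big|\le\frac{C_*}T .$$

**Proof.** Replace $N$ by the stopping time $(N\vee n_-)\wedge n_+$. This changes it only on a negligible event, so Proposition 1 remains valid. For independent $\xi_i=\mathcal O(1)$, part (i) of that proposition gives
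$$\sum_{i\le N}\xi_i=\sum_{i\le n_T}\mathbb E\xi_i+\mathcal O(\sqrt T).\tag{7}$$
Take $\mathcal B=[-x,x]$ in the definition of $u$, and note that $u_s=\frac12u_{yy}$. Put
$$y_n=\frac{S_n}{\sqrt T},\qquad s_n=1-\frac1T\sum_{i\le n}p_iI_i,\qquad s_*=s_{n_T}.$$
For $m\le n\le n_+$ the last sum equals $(\mathcal I_m+\mathcal I_n)/2\le\frac58T+o(T)$. Hence $s_n\in[\frac14,1]$ for all $n\le n_+$.

*Step 1 (conditional moments).* Condition on $\mathcal A_\infty$. This fixes $N$ and $\tilde\theta$, while the $Z_i$ with $\beta_i=0$ remain independent with their original laws. We have
$$T(\hat\theta-\theta_0)=\mu+\sum_{i\le N,\ \beta_i=0}\{\psi(Z_i,\tilde\theta)-M_i(\tilde\theta)\}+\eta,\tag{8}$$
where
$$\mu=Td+\Psi(\tilde\theta)+\sum_{m<i\le N}\{\beta_i\psi(Z_i,\tilde\theta)+(1-\beta_i)M_i(\tilde\theta)\}$$
is $\mathcal A_\infty$-measurable. Expand $\mu$ about $\theta_0$, using Lemma 1 and (7), and then apply Proposition 1(ii):
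$$\begin{aligned}\mu&=S_N+R_0+d\,(T-\mathcal I_N+H_N)+\tfrac12\kappa_1Td^2+\mathcal O(T^{-1/2})\\&=S_N+R_0+d\,(D_N+H_N)-\tfrac12\kappa_1Td^2+\mathcal O(T^{-1/2}).\end{aligned}$$

Let $V$ and $\mathsf K$ be the conditional variance and third moment of the sum in (8). The functions $v_i(t)=\operatorname{Var}\psi(Z_i,t)$ have bounded first and second derivatives, and the third central moments are Lipschitz in $t$. By (7), there are bounded deterministic numbers $\kappa_2,\kappa_3$ such that $\mathsf K=\kappa_3T+\mathcal O(\sqrt T)$ and
$$V=\sum_{i\le N}(1-\beta_i)I_i+\kappa_2Td+\mathcal O(1)=Ts_N-D_N-\Delta_N+(\kappa_1+\kappa_2)Td+\mathcal O(1).$$

By (2), $\sqrt T\,d$ equals $T/\mathcal I_m$ times the last coordinate of $W_N$, up to $\mathcal O(T^{-1/2})$. Therefore
$$\frac\mu{\sqrt T}=y_N+\frac{R_0+\mathfrak q(W_N)}{\sqrt T}+\mathcal O(1/T),\qquad\frac VT=s_N+\frac{\mathfrak l(W_N)}{\sqrt T}+\mathcal O(1/T).\tag{9}$$
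Here $\mathfrak l$ is a linear form and $\mathfrak q$ is a quadratic form. Both are deterministic, with bounded coefficients.

*Step 2 (conditional coverage).* Off a negligible event in $\mathcal A_\infty$, we have $|d|\le r$ and $V/T\in[\frac18,2]$. The sum in (8) then has $\asymp T$ terms, and Lemma 3 applies. Insert (9) and expand $u$ about $(s_N,y_N)$. In the terms of order $T^{-1/2}$, replace $s_N$ by $s_*$, using $s_N-s_*=\mathcal O(T^{-1/2})$. This gives
$$\mathbb P\{\sqrt T|\hat\theta-\theta_0|\le x\mid\mathcal A_\infty\}=u(s_N,y_N)+T^{-1/2}\Lambda(W_N)+\mathcal O(1/T),\tag{10}$$
where $\Lambda(w)=\phi(w)+R_0\,u_y(s_*,w_1)$ and
$$\phi(w)=u_s(s_*,w_1)\,\mathfrak l(w)+u_y(s_*,w_1)\,\mathfrak q(w)+\tfrac16\kappa_3\,u_{yyy}(s_*,w_1).$$
Since $u$ is even in $y$, both $\phi$ and $w\mapsto u_y(s_*,w_1)$ are odd.

*Step 3 (the correction term).* Lemma 2(a) and (b) give $\mathbb E\Lambda(W_{n_T})=O(T^{-1/2})$. To pass from $n_T$ to $N$, write
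$$\Lambda(W_N)-\Lambda(W_{n_T})=\sum_{m<i\le n_+}\big(\mathbf 1\{i\le N\}-\mathbf 1\{i\le n_T\}\big)\{\Lambda(W_i)-\Lambda(W_{i-1})\}.$$
For $i>m$, the indicators and $R_0$ are $\mathcal A_{i-1}$-measurable. The increment $W_i-W_{i-1}=\mathcal O(T^{-1/2})$ is centred and independent of $\mathcal A_{i-1}$. By a second-order Taylor expansion, the expectation of the sum is bounded in absolute value by
$$\frac CT\,\mathbb E\Big[|N-n_T|\,(1+|R_0|)\max_{n\le n_+}(1+|W_n|)^C\Big]=O(T^{-1/2}).$$
Thus the second term of (10) has expectation $O(1/T)$.

*Step 4 (the leading term).* The increment $y_i-y_{i-1}$ is centred and has variance $s_{i-1}-s_i$. The heat equation cancels the second-order terms in Taylor's formula, leaving
$$\mathbb E[u(s_i,y_i)-u(s_{i-1},y_{i-1})\mid\mathcal A_{i-1}]=\frac{p_i\,\mathbb E\psi_i^3}{6T^{3/2}}\,u_{yyy}(s_{i-1},y_{i-1})+O(T^{-2}).$$
Multiply by $\mathbf 1\{i\le N\}$, sum over $i$, and take expectations. On the right, replacing $N$ by $n_T$ costs $O(T^{-3/2}\mathbb E|N-n_T|)=O(1/T)$. For each $i\le n_T$, Lemma 2(a) gives $\mathbb Eu_{yyy}(s_{i-1},y_{i-1})=O(T^{-1/2})$. Hence
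$$\mathbb Eu(s_N,y_N)=u(1,0)+O(1/T)=2\Phi(x)-1+O(1/T).$$
All the bounds are uniform in $x$, so taking expectations in (10) proves the theorem. $\square$

Because the error is $O(1/T)$, a bounded amount of extra information outweighs it. This is the device that Simons [20] used for the normal mean.

**Corollary 1 (guaranteed coverage at bounded excess cost).** In the setting of Theorem 1, fix an integer
$$b\ge b_0:=\max\Big\{4\bar I,\ \frac{C_*}{a\,\Phi'(3a/2)}\Big\},$$
and run (5) with $T=\lceil a^2/\varepsilon^2\rceil+b$. Then for every $\varepsilon>0$, every $\theta_0\in K_0$ and every sequence $(G_i)$ in $\mathcal G$,
$$\gamma\le\mathbb P\{\theta_0\in[\hat\theta-\varepsilon,\hat\theta+\varepsilon]\}\le\gamma+C\varepsilon^2,\qquad\Big|\mathbb E\,\mathcal I_N-\frac{a^2}{\varepsilon^2}\Big|\le C .$$
If the $G_i$ coincide, then $|\mathbb EN-n_\varepsilon|\le C$, and $N/n_\varepsilon\to1$ almost surely as $\varepsilon\to0$.

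**Proof.** We have $\varepsilon\sqrt T\ge a(1-b/T)^{-1/2}\ge a+ab/(2T)$, and the last quantity is at most $3a/2$. By Theorem 1 the coverage is at least
$$\gamma+\frac{ab\,\Phi'(3a/2)-C_*}T\ge\gamma.$$
The upper bound follows from $\varepsilon\sqrt T\le a+(b+1)\varepsilon^2/(2a)$ and $1/T\le\varepsilon^2/a^2$. The cost bounds follow from Proposition 1(iii). Since $T$ runs through the integers, Proposition 1(i) and the Borel–Cantelli lemma give the almost sure limit. $\square$

**Remark 3 (dependent censoring times).** Suppose $\mathcal G$ contains the point masses on $[y_0,\infty)$, as in Remark 1. Conditioning on $(C_i)$ then extends the coverage bounds to every censoring process with values in $[y_0,\infty)$ that is independent of the lifetimes.

The next theorem shows that neither memory nor knowledge of the censoring laws can save more than a constant on average.

**Theorem 2 (lower bound).** Let $k=1$, let Assumptions 1–3 hold, and let $[\alpha_1,\alpha_2]\subset K_0$ with $\alpha_1<\alpha_2$. Let $\pi$ be the density on this interval proportional to $(\theta-\alpha_1)^4(\alpha_2-\theta)^4$. Fix any $\varepsilon>0$ and any sequence $(G_i)$ in $\mathcal G$. Consider any stopping time $N$ and terminal estimator $\hat\theta$, possibly randomized and depending on $(G_i)$. Then
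$$\int\mathbb P_\theta\{|\hat\theta-\theta|\le\varepsilon\}\,\pi(\theta)\,d\theta\ge\gamma\quad\Longrightarrow\quad\int\mathbb E_\theta\,\mathcal I_N\;\pi(\theta)\,d\theta\ge\frac{a^2}{\varepsilon^2}-C,$$
where $\mathcal I_N$ is computed at $\theta$ and $C$ does not depend on the procedure.

**The multivariate case.** Let $k\ge1$, and let all $G_i$ equal an unknown $G\in\mathcal G$ with information matrix $I$. Fix an $l\times k$ matrix $A$ of rank $l$ and a symmetric convex body $\mathcal B\subset\mathbb R^l$. Define $\nu(I)$ by
$$\mathbb P\{\mathcal N(0,AI^{-1}A^\top)\in\sqrt{\nu(I)}\,\mathcal B\}=\gamma .$$
Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[\iota/2,2\bar I]$.

Run (1) with $m=\lfloor\frac12T\min_{\mathcal S}\nu\rfloor$. Put $\hat I=-\partial\Psi(\tilde\theta)/m$ if this symmetric matrix lies in $\mathcal S$, and $\hat I=\bar I\,\mathrm{Id}$ otherwise. With $U_n$ as in (4), set
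$$N=\lceil T\nu(\hat I)\rceil,\qquad\hat\theta=\tilde\theta+\hat I^{-1}(U_N+\eta)/N .$$

**Theorem 3 (vector parameters, fixed censoring law).** Let Assumptions 1–3 hold, and take $T=\lceil\varepsilon^{-2}\rceil+b$ with a sufficiently large fixed integer $b$. For all $\varepsilon>0$, $\theta_0\in K_0$ and $G\in\mathcal G$,
$$\gamma\le\mathbb P\{A\theta_0\in A\hat\theta+\varepsilon\mathcal B\}\le\gamma+C\varepsilon^2,\qquad|\mathbb EN-\nu(I)/\varepsilon^2|\le C .$$

Taking $l=1$ gives intervals in the presence of nuisance parameters. For $A=\mathrm{Id}$ and the unit ball, $\nu(I)$ is at most the constant $\chi^2_{k,\gamma}\lambda_{\max}(I^{-1})$ of the ellipsoidal rule in [4, Remark 5]. It is strictly smaller unless $I$ is a multiple of the identity.

## 6. Comparison with harmonic-gain averaging and practical guidance

The averaging theorem of Polyak and Juditsky [18] requires gains that decrease more slowly than $1/n$. It is applied in [4] at gain $c/n$, where averaging is not efficient. We record the consequence for coverage.

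**Proposition 2 (limiting coverage at gain $c/n$).** Let $k=1$, let the $G_i$ coincide, and let Assumptions 1–3 hold. Suppose $\kappa=cI>\frac12$. Put
$$\vartheta_{n+1}=\Pi_K[\vartheta_n+(c/n)\psi(Z_{n+1},\vartheta_n)],\qquad\bar\vartheta_n=\frac1n\sum_{j\le n}\vartheta_j.$$
If $N_\varepsilon/n_\varepsilon\to1$ in probability, then
$$\lim_{\varepsilon\to0}\mathbb P\{|\bar\vartheta_{N_\varepsilon}-\theta_0|\le\varepsilon\}=2\Phi\Big(a\sqrt{1-\tfrac1{2\kappa}}\Big)-1<\gamma .\tag{11}$$

The censored exponential model satisfies the hypotheses of both papers, so Theorem 1 of [4] and the coverage assertion of its Corollary 1 do not hold as stated. Theorem 2 of [4] remains a valid implication, but this estimator does not satisfy its hypotheses (H1)–(H2).

Formula (11) agrees with the simulations in [4], which use the shifted gain $c/(n+50)$. The shortfall is attributed there to finite samples.

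*Table 1. Coverage at nominal level 0.95.*

| $cI$ | 0.75 | 1 | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| limit (11) | 0.742 | 0.834 | 0.890 | 0.910 | 0.926 | 0.933 | 0.937 |
| simulated in [4] | 0.75 | 0.83 | 0.88 | 0.90 | 0.92 | 0.93 | 0.93 |

**Practical guidance.** The procedure (5) works for every gain constant $c>0$. We have not evaluated $b_0$ numerically, and the value supplied by the proof is likely to be conservative. Its value is needed only for the guarantee at all widths. By Theorem 1 and Proposition 1, any fixed integer $b\ge4\bar I$ gives coverage $\gamma+O(\varepsilon^2)$ with bounded excess cost. Letting $b$ grow arbitrarily slowly as $\varepsilon\to0$ gives coverage at least $\gamma$ for all small $\varepsilon$, at excess cost $b+O(1)$.

## 7. Discussion and open problems

Our smoothness and moment conditions are stronger than those of [4], and the procedure uses known bounds for the model class. The conditions cover the exponential and Weibull families considered there, the latter in the parametrization of Remark 1. In the scalar case, neither the censoring laws nor the average information $\mathcal I_n/n$ need converge.

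**Open problems.** (i) Censoring that reacts to earlier lifetimes is not covered, because it destroys the conditional independence in (8). (ii) For $k>1$ we have proved neither a lower bound nor a result for changing censoring laws. (iii) The best additive constants in Corollary 1 and Theorem 2 are not determined.

## 8. Conclusion

Under Assumptions 1–3, a scalar lifetime parameter can be estimated to any prescribed width, with guaranteed coverage, in one pass and constant memory, while the censoring law changes arbitrarily within its class. Averaged over the parameter, the expected information used exceeds that of the best sequential procedure by at most a constant.

### Appendix: Remaining proofs

**Proof of Lemma 2.** We use Lindeberg's replacement method.

(a) One at a time, multiply the $\xi_i$ by independent random signs. The first two moments are unchanged, so each replacement alters the expectation by $O(T^{-3/2})$. The final sum is symmetric, and $\phi$ has mean zero under its law.

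(b) Write $\phi(W_n)=\phi(W_n-W_i)+\mathcal O(\sqrt{i/T})$. Independence and (a) give $|\mathbb E\,r_i\phi(W_n)|\le Ci^{-7/6}T^{-1/2}$, which is summable in $i$.

(c) Replace each $\xi_i$ by a centred Gaussian vector with the same covariance, expanding to fourth order. The third-order term is $O(T^{-3/2})$ times the mean of the odd function $\partial^3\phi$ at the sum of the other terms. By (a), it is $O(T^{-2})$. The fourth-order remainder is also $O(T^{-2})$. Sum over $i$. $\square$

**Proof of Lemma 3.** For $\omega\in\Omega$, put $\sigma_j^2=\mathbb E(\omega^\top\xi_j)^2$ and $f_j=\mathbb Ee^{\mathrm i\omega^\top\xi_j}$. Lyapunov's inequality gives $\sigma_j\le\frac12$, so
$$|\log f_j+\sigma_j^2/2|\le\tfrac16\mathbb E|\omega^\top\xi_j|^3+\sigma_j^4/4\le\sigma_j^2/4 .$$
Thus $z=\sum\log f_j+\omega^\top V\omega/2$ satisfies
$$|z|\le\min\{\omega^\top V\omega/4,\ Cn|\omega|^3\},\qquad z=\tfrac{\mathrm i^3}6\langle\mathsf K,\omega^{\otimes3}\rangle+O(n|\omega|^4).$$
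Use $|e^z-1-z|\le|z|^2e^{|z|}$ and $|\mathbb Ee^{\mathrm i\omega^\top\eta}-1|\le C|\omega|^2$. The characteristic function of $\sum\xi_j+\eta$ then differs from
$$e^{-\omega^\top V\omega/2}\big(1+\tfrac{\mathrm i^3}6\langle\mathsf K,\omega^{\otimes3}\rangle\big)$$
by at most $C(|\omega|^2+n|\omega|^4+n^2|\omega|^6)e^{-n|\omega|^2/C}$.

The same bound holds outside $\Omega$, where the characteristic function is zero and $|\omega|\ge1/C$. After the substitution $\omega=\tau/\sqrt T$, it becomes $CT^{-1}(|\tau|^2+|\tau|^6)e^{-|\tau|^2/C}$.

Fourier inversion now bounds the difference of the densities by $C/T$, which handles sets of bounded volume. For $l=1$, dividing by $|\tau|$ before integrating gives the same bound for the distribution functions. $\square$

**Proof of Theorem 2.** We combine a Bayes argument in the spirit of [21] with the information identity behind the van Trees inequality [7]. We may assume that $\varepsilon$ is small and that the average cost is finite. Draw $\theta$ from $\pi$; then $\mathbb EN<\infty$.

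Let $p$ be the posterior density at stopping. It is proportional to $\pi$ times the likelihood of $Z_1,\dots,Z_N$. Put
$$\mathsf J=\int\frac{p'^2}p=-\int(\log p)''\,p,\qquad\mathsf m=\max_x\int_{x-\varepsilon}^{x+\varepsilon}p .$$
The two expressions for $\mathsf J$ agree because $p'$ vanishes at $\alpha_1$ and $\alpha_2$. The coverage hypothesis gives $\mathbb E\mathsf m\ge\gamma$. Wald's identity gives
$$\mathbb E\mathsf J=\int\mathbb E_\theta\mathcal I_N\,\pi+\int\frac{\pi'^2}\pi,$$
and the last integral is finite.

The function $g(s)=2\Phi(\sqrt s)-1$ is strictly concave, with $g(0)=0$. Its tangent at $a^2$ is $\lambda_0+\lambda s$, where $\lambda_0,\lambda>0$ and $\lambda_0+\lambda a^2=\gamma$. It therefore suffices to prove
$$\mathbb E\mathsf m\le\mathbb E[\lambda_0+\lambda\varepsilon^2\mathsf J]+C\varepsilon^2.\tag{12}$$
We do this separately on four events determined by the data. Let $\bar n=\lceil2/(\lambda\iota\varepsilon^2)\rceil$, and let $x$ be the smallest maximizer in the definition of $\mathsf m$.

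*Case 1: $N>\bar n$.* Since $\pi$ is log-concave,
$$-(\log p)''(\theta)\ge\frac{\iota N}2-\sum_{n>\bar n}\Big(\frac{\iota n}2+\sum_{i\le n}\psi'(Z_i,\theta)\Big)_+ .$$
By the sixth-moment inequality, the $n$th summand has mean $O(n^{-2})$. Hence $\lambda\varepsilon^2\mathbb E[\mathsf J;N>\bar n]\ge\mathbb P\{N>\bar n\}-C\varepsilon^2$. This suffices because $\mathsf m\le1$.

*Case 2: $N\le\bar n$ and $\sum_{i\le N}L(Z_i)>2B_1\bar n$.* This event has probability $O(\varepsilon^2)$ by Chebyshev's inequality.

*Case 3: $x\notin[\alpha_1+2\sqrt\varepsilon,\alpha_2-2\sqrt\varepsilon]$.* Here $\mathsf m$ is at most the posterior probability that $\theta$ is within $3\sqrt\varepsilon$ of an endpoint. The mean of that probability is $O(\varepsilon^{5/2})$.

*Case 4: none of the above.* Put $q(y)=\varepsilon p(x+\varepsilon y)$ and $R=\varepsilon^{-1/4}$. On $[-R,R]$ the point $x+\varepsilon y$ is at least $\sqrt\varepsilon$ from the endpoints. So for a constant $C_0$,
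$$|(\log q)^{(j)}|\le C_0\,\varepsilon^{j-2},\qquad j=2,3,4 .$$
Maximality of $x$ gives $q(1)=q(-1)$, whence $(\log q)'(0)=O(\varepsilon)$. The odd part of $\log q$ is therefore $O(\varepsilon(|y|+|y|^3))$. Its even part is $\log q(0)-sy^2/2+O(\varepsilon^2y^4)$, where $s=-(\log q)''(0)\in[-C_0,C_0]$.

The odd part enters the symmetrized density through a hyperbolic cosine, so on $[-R,R]$
$$\bar q(y):=\tfrac12\{q(y)+q(-y)\}=q(0)e^{-sy^2/2}\{1+O(\varepsilon^2(1+y^6))\}.\tag{13}$$
For small $\varepsilon$ the factor in braces lies in $[\frac12,2]$. Fix $s_0>0$ with $4e^{(C_0+1)/2}\sqrt{s_0}\le\lambda_0$.

Suppose $s<s_0$. Integrating (13) over $|y|\le s_0^{-1/2}$ gives $q(0)\le\sqrt{es_0}$. Hence $\mathsf m\le4q(0)e^{C_0/2}\le\lambda_0$.

Suppose $s\ge s_0$, and put $w=q(0)\sqrt{2\pi/s}$. By (13), $w\le1+C\varepsilon^2$ and $\mathsf m\le wg(s)+C\varepsilon^2$. Since $q'^2/q\ge-2syq'-s^2y^2q$, integration by parts gives
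$$\varepsilon^2\mathsf J\ge\int_{-R}^R(2s-s^2y^2)\,\bar q(y)\,dy-4sR\,\bar q(R)\ge ws-C\varepsilon^2 .$$
Consequently $\mathsf m\le w(\lambda_0+\lambda s)+C\varepsilon^2\le\lambda_0+\lambda\varepsilon^2\mathsf J+C\varepsilon^2$.

The four cases together give (12). $\square$

**Proof of Theorem 3.** The probability $\mathbb P\{\mathcal N(0,\Sigma)\in x\mathcal B\}$ is smooth in $(\Sigma,x)$. Polar coordinates show that its $x$-derivative is positive. By the implicit function theorem, $\nu$ is smooth. Write $\nu=\nu(I)$, $M=M_i$ and
$$W=T^{-1/2}\sum_{i\le m}(\psi_i,\ \partial\psi_i+I).$$

Call a quantity *regular with centre $\xi^0$* if it equals $\xi^0+T^{-1/2}\mathfrak l(W)+\mathcal O(1/T)$, where $\xi^0$ and the linear map $\mathfrak l$ are deterministic and bounded. By Taylor's formula, $C^2$ functions of regular quantities confined to a compact set are regular.

By Lemma 1, $\tilde\theta$ and $\hat I$ are regular with centres $\theta_0$ and $I$. Hence $N/T$ is regular with centre $\nu$. Since $\mathbb EW=0$, we get $\mathbb EN=\nu T+O(1)$, which is the cost bound. Also $\mathsf A=(T/N)A\hat I^{-1}$ is regular with centre $\mathsf A_0=AI^{-1}/\nu$.

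We have
$$\sqrt T\,A(\hat\theta-\theta_0)=T^{-1/2}\mathsf A\Big(\mu+\sum_{m<i\le N}\{\psi(Z_i,\tilde\theta)-M(\tilde\theta)\}+\eta\Big),$$
where $\mu=N\hat Id+\Psi(\tilde\theta)+(N-m)M(\tilde\theta)$. Expanding $\Psi$ about $\tilde\theta$ and $M$ about $\theta_0$ gives
$$\mu=\sum_{i\le m}\psi_i+R_0+(N-m)(\hat I-I)d+\tfrac12(N-2m)\,\partial^2M(\theta_0)[d,d]+\mathcal O(T^{-1/2}).$$

Put $y=T^{-1/2}\mathsf A_0\sum_{i\le m}\psi_i$. Then
$$T^{-1/2}\mathsf A\mu=y+T^{-1/2}\{\mathsf A_0R_0+\mathfrak q(W)\}+\mathcal O(1/T)$$
for a deterministic homogeneous quadratic map $\mathfrak q$ with bounded coefficients.

Condition on the warm-up, with $|d|\le r$. The singular values of $\mathsf A$ are bounded above and below, so Lemma 3 applies to the images under $\mathsf A$ of the summands and of $\eta$. The corresponding $V/T$ and $\mathsf K/T$ are regular, and $V/T$ has centre $s_*=(\nu-m/T)\mathsf A_0I\mathsf A_0^\top$.

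Define $u$ with the set $x\mathcal B$, where $x\le2$. As in (10), the conditional probability of $\{\sqrt TA(\hat\theta-\theta_0)\in x\mathcal B\}$ is
$$u(s_*,y)+T^{-1/2}\{\phi(W)+\partial_yu(s_*,y)\,\mathsf A_0R_0\}+\mathcal O(1/T),$$
with $\phi$ odd. Apply Lemma 2(a) and (b) to the correction, and Lemma 2(c) to the leading term. Since $s_*+\operatorname{Cov}y=AI^{-1}A^\top/\nu$,
$$\mathbb P\{\sqrt TA(\hat\theta-\theta_0)\in x\mathcal B\}=\mathbb P\{\mathcal N(0,AI^{-1}A^\top)\in x\sqrt\nu\,\mathcal B\}+O(1/T).$$

The Gaussian probability equals $\gamma$ at $x=1$, and its derivative on $[1,2]$ lies between two positive constants. Taking $x=1+b/(2T)\le\varepsilon\sqrt T$ gives coverage at least $\gamma$ once $b$ is large. Taking $x=\varepsilon\sqrt T$ gives the upper bound for small $\varepsilon$. For other $\varepsilon$ the upper bound holds after enlarging $C$. $\square$

**Proof of Proposition 2.** We use the Robbins–Siegmund theorem [19] in the following form. If nonnegative adapted variables satisfy $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+x_n-z_n$ and $\sum x_n<\infty$ a.s., then $V_n$ converges and $\sum z_n<\infty$ a.s.

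Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$ and $e_n=\vartheta_n-\theta_0$. Then
$$\mathbb E[e_{n+1}^2\mid\mathcal F_n]\le e_n^2+(2c/n)\,e_nM(\vartheta_n)+C/n^2 .$$
With Assumption 3, this gives $e_n\to0$ a.s. Since $2\kappa>1$, we eventually have $2c\,e_nM(\vartheta_n)\le-e_n^2$. Apply the theorem again, to $n^{4/5}e_n^2$, absorbing the finitely many exceptional steps in $x_n$. It follows that $e_n=O(n^{-2/5})$ a.s.

Since $L(Z_n)/n\to0$ a.s., the projection acts only finitely often. For large $n$, therefore,
$$ne_{n+1}-(n-1)e_n=(1-\kappa)e_n+c\,\psi_{n+1}+c\,\zeta_{n+1},$$
where $\zeta_{n+1}=\psi(Z_{n+1},\vartheta_n)-\psi_{n+1}+Ie_n$. The conditional mean and variance of $\zeta_{n+1}$ are $O(e_n^2)$. Martingale convergence and Kronecker's lemma give $\sum_{j\le n}\zeta_j=O(n^{1/4})$ a.s.

Put $E_n=\sum_{j\le n}e_j$ and $S_n^0=\sum_{j\le n}\psi_j$. Summing the last display yields
$$E_{n+1}=\Big(1+\frac{1-\kappa}n\Big)E_n+\frac{cS^0_n+O(n^{1/4})}n .$$
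For large $j$, the product of the coefficients from $j+1$ to $n-1$ is $(n/j)^{1-\kappa}(1+O(1/j))$. Solving the recursion gives
$$n^{\kappa-1}E_n=c\sum_{j<n}j^{\kappa-2}S_j^0+o(n^{\kappa-1/2})\quad\text{a.s.}\tag{14}$$
By Lindeberg's theorem, $E_n/\sqrt n$ is asymptotically centred normal with variance
$$c^2I\int_0^1\!\!\int_0^1(st)^{\kappa-2}(s\wedge t)\,ds\,dt=\frac{2\kappa}{(2\kappa-1)\,I}.$$

For $0<\varrho<\frac12$, the terms of (14) with $|j-n_\varepsilon|\le\varrho n_\varepsilon$ have total absolute mean at most $C\varrho\,n_\varepsilon^{\kappa-1/2}$ when $\varepsilon$ is small. Letting $\varepsilon\to0$ and then $\varrho\to0$ shows that the same normal limit holds at the random index $N_\varepsilon$. Since $\varepsilon\sqrt{N_\varepsilon I}\to a$ in probability, (11) follows. $\square$
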